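# EXPONENTIALLY LONG PATHS OF THE MODIFIED PENALTY EMBEDDING FOR DIAGONAL LINEAR COMPLEMENTARITY PROBLEMS AND THEIR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the length of the path in the modified penalty embedding of Allende, Guddat and Nowack for the linear complementarity problem (LCP). For every $n\ge3$ we construct a diagonal matrix with entries in $[1/4,5/4]$, a right-hand side and a starting point that satisfy their conditions (A1)–(A3). Every path of stationary points from this starting point towards $t=1$ crosses $1/2\le t\le3/4$ at least $2^{n-1}-1$ times. In the Jongen–Jonker–Twilt regular case it contains at least $2^{n-2}-1$ points of each of the Types 2 and 3. These bounds survive all perturbations of all data of size $c_0n^{-3}$, so pathfollowing without jumps has exponential smoothed complexity. For positive diagonal matrices, the Euclidean objective, almost every starting point and an inactive compactification constraint, the number of crossings is optimal up to a factor $O(n^2)$. A second, almost diagonal example, for which (A3) is not asserted, gives the same lower bound on crossings for all starting points in any prescribed bounded set.

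**Key words:** linear complementarity problem, penalty embedding, turning points, singularities, smoothed complexity, Gray code.

**RESUMEN**

Construimos problemas de complementariedad lineal con matriz diagonal positiva y bien condicionada, y puntos iniciales, para los cuales todo camino estacionario de la inmersión de penalidad modificada que conduce a $t=1$ cruza un intervalo fijo al menos $2^{n-1}-1$ veces. La cota persiste bajo toda perturbación de tamaño $c_0n^{-3}$.

**Palabras clave:** complementariedad lineal, inmersión de penalidad, puntos de retorno, código de Gray.

## 1. INTRODUCTION

Given an $n\times n$ matrix $B$ and $q\in\mathbb R^n$, put $f(x):=x^T(Bx+q)$ and consider the problem

$$\text{(LCP)}\qquad\text{find } x\ge0 \text{ with } Bx+q\ge0,\ f(x)=0 .$$

Allende *et al.* (2002, formula (4.1)) embed it in the family $P(t)$, $t\in[0,1]$:

$$
\begin{aligned}
\min\ &(x-x^0)^TA(x-x^0)+\|w-w^0\|^2+\|z-z^0\|^2+(v-v^0)^2\\
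\text{s.t. }\ &t(Bx+q)+(1-t)(w-w^1)\ge0,\\
&tx+(1-t)(z-z^1)\ge0,\\
&tf(x)+(1-t)(v-v^1)=0,\\
&\|x-x^1\|^2+\|w-w^2\|^2+\|z-z^2\|^2+(v-v^2)^2\le p .
\end{aligned}\tag{1.1}
$$

Here $A$ is symmetric positive definite, and the superscripts on $x,w,z,v$ label fixed parameters. We call the last constraint *the ball*.

Under four conditions (A1)–(A4), recalled in Section 2, their Corollary 3.5 provides a path of stationary points from $t=0$ to a solution of (LCP). The attraction is that this path can be followed without jumps. We ask whether the corollary can be supplemented by a useful bound on the length of the path, at least for very easy problems or after a perturbation of the parameters. The answer is negative.

- There are data satisfying (A1)–(A3), with $A=I$ and a positive diagonal $B$ of condition number at most 5, for which the path crosses $[1/2,3/4]$ at least $2^{n-1}-1$ times and has exponentially many singular points. This remains true in a whole neighbourhood of radius $c_0n^{-3}$ in the space of all data (Theorem 4.1).
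- For $A=I$, positive diagonal $B$ and almost every $x^0$, a path on which the ball is inactive has $O(n^22^n)$ crossings (Theorem 4.3).
- For any bounded set of starting vectors, a single positive definite problem forces $2^{n-1}-1$ crossings for all of them, provided that $A$ is close to $I$ and $p$ is large (Theorem 5.1).

Exponentially long paths are known for other methods. We refer to Klee and Minty (1972) for the simplex method, Murty (1978) and Fathi (1979) for complementary pivoting, and Gärtner *et al.* (2012) and Mairal and Yu (2012) for regularization paths. Closest to our subject, Goldberg *et al.* (2013) obtain exponentially many reversals of $t$ in homotopies for arithmetic circuits and games. In these constructions the data couple the variables. Our first problem consists of $n$ independent scalar problems, and the difficulty is created by the embedding.

Small random perturbations make the shadow-vertex path and the Lasso path polynomially long (Spielman and Teng (2004), Li and Singer (2018)). Attias *et al.* (2025) analyse the linear fixed point homotopy in a smoothed model. On the negative side, Chen *et al.* (2009) exclude smoothed polynomial algorithms for bimatrix games under a complexity assumption. Christ and Yannakakis (2022) prove lower bounds for policy iteration that survive all inverse-polynomial perturbations of the non-zero data. We use their notion of robustness, but perturb the zero entries too. We know of no earlier exponential bound of this kind for a homotopy path on well-conditioned positive definite complementarity problems.

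Section 2 collects the background. Section 3 reduces (1.1) to an equation in $x$ and proves a counting lemma. Section 4 treats diagonal matrices, and Section 5 removes the dependence on the starting point.

## 2. THEORETICAL BACKGROUND

We write $a^-:=\max(-a,0)$ componentwise, $e:=(1,\dots,1)^T$, and $e_i$ for the unit vectors. The *data* are $B,q,A,p$ and the vectors and numbers $x^i,w^i,z^i,v^i$. The distance between two sets of data is the largest of the spectral or Euclidean distances between corresponding items.

The conditions of Allende *et al.* (2002) are the following.

**(A1)** (LCP) has a solution.

**(A2)** $w^0>w^1$, $z^0>z^1$, and $(x^0,w^0,z^0,v^0)$ lies in the interior of the ball.

**(A3)** At every $x$ with $\|x-x^0\|^2\le p$ that does not solve (LCP) we have $\nabla f(x)\ne0$, and some $\eta$ satisfies

- a) $f(x)+\nabla f(x)^T\eta=0$;
- b) $(B(x+\eta)+q)_i>0$ whenever $(Bx+q)_i\le0$;
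- c) $(x+\eta)_i>0$ whenever $x_i\le0$;
- d) $(x-x^0)^T\eta<0$ if $\|x-x^0\|^2=p$.

**(A4)** $P(t)$ is regular in the sense of Jongen, Jonker and Twilt (1986).

Let $\Sigma_{stat}$ be the set of stationary (Karush–Kuhn–Tucker) points of the family. A point of $\Sigma_{stat}$ is of Type 1 if the active gradients are linearly independent (LICQ), strict complementarity holds, and the reduced Hessian of the Lagrangian is non-singular. Near such a point, $\Sigma_{stat}$ is a curve parametrized by $t$.

Under (A4), a point satisfying LICQ is of Type 2 if strict complementarity fails. It is of Type 3 if strict complementarity holds and the reduced Hessian is singular (cf. Guddat *et al.* (1990)). We use (A4) only to name singular points, and only for $0<t<1$. Its genericity on this range is Theorem 4.2 of Allende *et al.* (2002).

**Definition 2.1.** A *solving path* is a continuous injective map from $[0,1)$ to $\Sigma_{stat}\cap\{0\le t<1\}$ that starts at $(x^0,w^0,z^0,v^1)$, $t=0$, and along which $t\to1$. It has $M$ *crossings* if there are $M$ non-overlapping parameter intervals on each of which $t$ passes from one end of $[1/2,3/4]$ to the other.

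We need the global continuation theorem.

**Theorem 2.2** (Leray and Schauder (1934); cf. Rabinowitz (1971)). *Let $\Phi:\mathbb R^n\times[0,\infty)\to\mathbb R^n$ be continuous. Suppose that $\Phi(\cdot,0)$ has exactly one zero $x^0$ and that its index is non-zero. Then the component of $\Phi^{-1}(0)$ containing $(x^0,0)$ is unbounded.*

## 3. PROPERTIES OF THE STATIONARY SET

Put
$$s:=\frac t{1-t},\quad y:=Bx+q,\quad \Delta w:=w^0-w^1,\quad\Delta z:=z^0-z^1,\quad\Delta v:=v^0-v^1 .$$
The interval $1/2\le t\le3/4$ becomes $1\le s\le3$.

Suppose that $t<1$ and that the ball is inactive. Each remaining constraint has its own auxiliary variable, so LICQ holds. Stationarity means that
$$w=w^0+(sy+\Delta w)^-,\qquad z=z^0+(sx+\Delta z)^-,\qquad v=v^1-sf(x),\tag{3.1}$$
and that $x$ is a critical point of the resulting objective value
$$F_s(x)=(x-x^0)^TA(x-x^0)+\|(sy+\Delta w)^-\|^2+\|(sx+\Delta z)^-\|^2+(sLf(x)+\Delta v)^2,$$
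where $L=1$. Strict complementarity fails exactly when a component of $sy+\Delta w$ or $sx+\Delta z$ vanishes.

We allow any $L\ge1$ for use in Section 5. This factor appears when $q$, the variables and the parameters $x^i,w^i,z^i,v^i$ are divided by $L$, and the objective and $p$ by $L^2$.

The equation $\nabla F_s(x)=0$ reads
$$A(x-x^0)-\kappa\nabla f(x)=\mu+B^T\nu,\tag{3.2}$$
where
$$\kappa:=-sL\,(sLf(x)+\Delta v),\qquad\mu:=s(sx+\Delta z)^-,\qquad\nu:=s(sy+\Delta w)^- .$$
Let $Z$ be the set of its solutions $(x,s)$ with $s\ge0$, and let $C$ be the component of $Z$ containing $(x^0,0)$.

In the next two lemmas we assume that (A2) holds and that $B+B^T$ is positive definite. Then (LCP) has a unique solution $x^*$. We put $d:=x-x^*$.

**Lemma 3.1.** *At every point of $Z$:*

(i) *if $\kappa\ge1/4$, then $f(x)\le(\Delta v)^2$;*

(ii) *if $h\ge0$ and $Bh\ge0$, then $\kappa\nabla f(x)^Th\le(x-x^0)^TAh$;*

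(iii) $F_s(x)\le(x-x^0)^TA(x^*-x^0)+\kappa\,d^TBd+|\Delta v|\sqrt{F_s(x)}$.

**Proof:** In (i) we have $s>0$ and $f\le|\Delta v|/(sL)-1/(2sL)^2\le(\Delta v)^2$. For (ii), multiply (3.2) by $h$.

For (iii), note that $f(x^*)=0$ gives
$$f(x)+\nabla f(x)^T(x^*-x)=-d^TBd .\tag{3.3}$$
Multiply (3.2) by $x^*-x$ and use $x^*\ge0$ and $Bx^*+q\ge0$. This yields
$$-\nu^Ty-\mu^Tx-\kappa f\le(x-x^0)^TA(x^*-x)+\kappa\,d^TBd .$$
Since $\Delta w,\Delta z>0$, the last three terms of $F_s$ are at most $-\nu^Ty$, $-\mu^Tx$ and $-\kappa f+|\Delta v|\sqrt{F_s}$, respectively. Adding the first term proves (iii). □

**Lemma 3.2.** *Suppose that $F_s(x)$ is bounded on $C$ and that the points (3.1) corresponding to $C$ lie in the interior of the ball. Then a solving path exists. Every solving path stays over $C$, and $x\to x^*$ along it.*

**Proof:** By Theorem 2.2, $C$ is unbounded. As $x$ is bounded on $C$, the coordinate $s$ is unbounded. The set $C$ is connected and semialgebraic. By arcwise connectedness and curve selection (Bochnak *et al.* (1998), Section 2.5), it contains an injective path from $(x^0,0)$ with $s\to\infty$.

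The points (3.1) corresponding to $C$ form an open and closed subset of $\Sigma_{stat}\cap\{0\le t<1\}$, so no solving path leaves them. Finally, boundedness of $F_s$ forces $x^-$, $y^-$ and $f(x)$ to tend to zero as $s\to\infty$. Hence $x\to x^*$. □

**Notation.** From now on $n\ge3$, $m:=n-2$, $X:=x_{n-1}$ and $Y:=x_n$. We fix a sufficiently large absolute constant $N$. The constants in $O(\cdot)$, and the positive constants denoted by $c$, depend neither on $n$ nor on $N$. Put
$$\omega:=\frac1{Nn},\qquad\delta:=\frac\omega N,\qquad\alpha:=\frac{\delta\omega^2}N,\qquad\varepsilon:=\frac\alpha N=c_0n^{-3},\qquad c_0:=N^{-6}.$$
Note that $n\delta^2\le\delta$. For $k=0,\dots,m$ put
$$\kappa_k:=\tfrac12-k\omega,\qquad\ell_k:=\kappa_k+\tfrac\omega2,\qquad\beta_k:=\frac1{2\kappa_k},\qquad\gamma_k:=1-2\kappa\beta_k=1-\frac\kappa{\kappa_k}.$$

In both examples $\gamma_k$ is the curvature in the coordinate $x_k$ when its inequalities are inactive and $\kappa$ is held fixed. For $\kappa>\kappa_k$ it is negative, and the coordinate can store one bit: constrained or free. The next lemma describes a situation in which these bits can change only in the order of the reflected Gray code. This is the classical mechanism of the Chinese rings puzzle (cf. Knuth (2011), Section 7.2.1.1).

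**Lemma 3.3.** *Let $s,\kappa,u_1,\dots,u_m$ be continuous functions on a compact interval, with $s=\kappa=0$ at its left end and $s=4$ at its right end. Assume the following at every point and for all $k=1,\dots,m$.*

**(G1)** *If $u_k\ge0$ and $\kappa\ge\kappa_k$, and if $s\le3$ or $\kappa\ge\ell_{k-1}$, then $u_k>0$ and $\kappa>\kappa_k$.*

**(G2)** *If $s\ge1$, then $\kappa\ne\ell_k$.*

**(G3)** *If $1\le s\le3$ and $\kappa<\ell_1$, then $u_j>0$ and $\kappa_j<\kappa<\kappa_j+\omega/4$ for some $j\in\{1,\dots,m\}$.*

**(G4)** *If $s=4$, then $\kappa<\ell_m$.*

*Then:*

(i) *$s$ crosses $[1,3]$ at least $2^{m+1}-1$ times.*

(ii) *There are $2^m-1$ distinct points at each of which some $u_k$ vanishes.*

(iii) *There are $2^m-1$ disjoint closed intervals, each with an index $k$, such that $s\le3$, $u_k>0$ and $\kappa>\kappa_k$ throughout the interval. Moreover $s\ge1$ at both ends, $\kappa>\ell_1$ at one end, and $\kappa<\kappa_k+\omega/4$ at the other.*

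**Proof:** Define the Gray rank of a set $\{k_1>k_2>\dots\}$ by $g:=\sum_i(-1)^{i-1}(2^{k_i}-1)$. At each point put
$$T:=\{k\ge1: u_k>0,\ \kappa>\kappa_k\},\qquad j:=\#\{k\ge1:\kappa<\ell_k\},\qquad U:=T\cap\{j+2,\dots,m\},$$
$$r:=g(T),\qquad r':=g(U)+(-1)^{|U|}\left(2^j-\tfrac12\right).$$

On $\{s\le3\}$, (G1) shows that the open condition $k\in T$ is equivalent to a closed one. So $T$ and $r$ are locally constant there.

On $\{s\ge1\}$ the index $j$ is locally constant by (G2). For $k\ge j+2$ we have $\kappa>\ell_{j+1}\ge\ell_{k-1}$, so (G1) applies to $k$. Hence $U$ and $r'$ are locally constant there.

Now let $1\le s\le3$. If $j\ge1$, then the index in (G3) equals $j$, and $j=\min T$. Thus $T$ is $U\cup\{j\}$ or $U\cup\{j,j+1\}$, where an element $0$ is omitted. These sets have the ranks $g(U)+(-1)^{|U|}(2^j-1)$ and $g(U)+(-1)^{|U|}2^j$. Therefore
$$|r-r'|=\tfrac12\qquad\text{whenever }1\le s\le3 .\tag{3.4}$$

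Cut the interval at the first point with $s=3$, then at the next point with $s=1$, then at the next with $s=3$, and so on. This gives finitely many pieces, on which alternately $s\le3$ and $s\ge1$. Label the former by their value of $r$ and the latter by their value of $r'$.

The first label is $0$. The last is $2^m-\frac12$, since (G4) gives $j=m$ at the right end. By (3.4), consecutive labels differ by $\frac12$. So there are at least $2^{m+1}-1$ cuts. Each cut completes a crossing, which proves (i).

For each $\varrho\in\{\frac12,1,\frac32,\dots,2^m-1\}$ take the piece preceding the first piece labelled $\varrho+\frac12$. Its label is $\varrho$, and its two neighbours have different labels.

If $\varrho$ is not an integer, then $j$ and $U$ are constant on this piece, while $T$ differs at its ends. So $j<m$, and $j+1\in T$ at exactly one end. Since $\kappa>\ell_{j+1}>\kappa_{j+1}$ throughout, $u_{j+1}$ vanishes on the piece. This proves (ii).

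If $\varrho$ is an integer, then $T$ is constant on the piece, while $j$ differs at its ends. The two values of $j$ must be $0$ and $k:=\min T$. Together with (G2) and (G3), this proves (iii). □

## 4. COMPLEXITY THEOREMS

**Theorem 4.1.** *For every $n\ge3$ there are data with $A=I$, with $B$ diagonal and $1/4\le B_{ii}\le5/4$, and with all entries at most 36 in absolute value, such that all data within distance $c_0n^{-3}$ have the following properties.*

(i) *(A1), (A2) and (A3) hold, and a solving path exists. Along every solving path the ball is inactive and $x$ tends to the unique solution of (LCP).*

(ii) *Every solving path has at least $2^{n-1}-1$ crossings.*

(iii) *Every solving path contains at least $2^{n-2}-1$ points where strict complementarity fails. It also contains at least $2^{n-2}-1$ local minima of $t$ where strict complementarity holds and the reduced Hessian is singular. Under (A4) these are points of Type 2 and Type 3, respectively.*

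**Proof:**

*Step 1: an auxiliary function.* For $S\ge0$ and $\kappa\le5/8$ let $\hat X,\hat Y$ be the unique solutions of
$$(1-\tfrac\kappa2)\hat X-\tfrac\kappa2=S\hat X^-,\qquad(1-\tfrac\kappa2)\hat Y+3-5\kappa=S\hat Y^-,\tag{4.1}$$
and put
$$H(S,\kappa):=-\kappa-S\left[\hat X(\tfrac12+\tfrac14\hat X)+\hat Y(5+\tfrac14\hat Y)\right].$$
The piecewise derivatives of $\hat X$ and $\hat Y$ in $\kappa$ are positive multiples of $\frac12+\frac12\hat X$ and $5+\frac12\hat Y$. So the bracket is non-decreasing in $\kappa$, and
$$H(S,\kappa)-H(S,\kappa')\ge\kappa'-\kappa\qquad(\kappa\le\kappa'\le5/8).\tag{4.2}$$

Let $|\kappa-\frac12|\le1/N$, $b:=3-5\kappa$ and $D:=1-\kappa/2$. Then $\hat X=\kappa/(2-\kappa)$ and $\hat Y=-b/(S+D)$. Hence $H$ is smooth there, and
$$\partial_S^2H=-\frac{10bD}{(S+D)^3}+\frac{b^2(2D-S)}{2(S+D)^4}<0 .$$
The function
$$H(S,\tfrac12)=-\frac12-\frac{7S}{36}+\frac{10S}{4S+3}-\frac S{(4S+3)^2}$$
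exceeds $0.7$ at $S=1$, exceeds $0.05$ at $S=9$, and is less than $-1.2$ at $S=16$. Consequently, for $|\kappa-\frac12|\le1/N$,
$$H(S,\kappa)\ge\tfrac1{25}\quad(1\le S\le9),\qquad H(16,\kappa)\le-1 .\tag{4.3}$$

For $k=1,\dots,m$ define $s_k\in(3,4)$ by $H(s_k^2,\kappa_{k-1})=0$. By concavity, $H(s^2,\kappa_{k-1})$ is positive for $1\le s<s_k$ and negative for $s>s_k$.

*Step 2: the data.* Take $A=I$, $p=36$ and
$$B=\operatorname{diag}\left(\beta_1,\dots,\beta_m,\tfrac14,\tfrac14\right),\qquad q=\left(\frac{2\beta_1\delta}{s_1},\dots,\frac{2\beta_m\delta}{s_m},\ \frac12,\ 5\right)^T,$$
$$x^0=x^1=\left(-\frac\delta{s_1}-\alpha,\dots,-\frac\delta{s_m}-\alpha,\ 0,\ -3\right)^T,$$
$$w^0=w^2=30e,\qquad z^0=z^2=\delta e,\qquad w^1=z^1=0,\qquad v^0=v^1=v^2=0 .$$

Fix arbitrary data within distance $\varepsilon$ of these. From now on $f,\kappa,Z,C$ refer to the perturbed data. Clearly (A2) holds and $B+B^T$ is positive definite, which gives (A1). The unperturbed solution is $0$, so strong monotonicity gives $\|x^*\|=O(\varepsilon)$.

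Put $\xi_k:=x_k+\delta/s_k$. For bounded $\|x\|$,
$$f(x)=\sum_{k\le m}\beta_k\xi_k^2+X(\tfrac12+\tfrac14X)+Y(5+\tfrac14Y)+O(\delta).\tag{4.4}$$

*Step 3: proof of (i).* The vector $h:=e_n+\omega e$ satisfies $h>0$, $Bh>0$ and $\|h-e_n\|\le1/N$. Put $V:=Y+3$. For $\|x-x^0\|^2\le36+\varepsilon$ we have, up to errors $O(1/N)$,
$$|V|\le6,\qquad\nabla f^Th=\tfrac12(7+V),\qquad(x-x^0)^Th=V,$$
$$(x-x^0)^T(x^*-x^0)=3V,\qquad d^TBd\le\|d\|^2\le45-6V .$$
In particular $\nabla f\ne0$.

For $x\ne x^*$ put
$$\zeta:=\frac{d^TBd}{\nabla f^Th}>0,\qquad\eta:=x^*+\zeta h-x .$$
Then a) follows from (3.3), while b) and c) follow from $Bh>0$ and $h>0$. On the sphere $\|x-x^0\|^2=p$,
$$(x-x^0)^T\eta=3V-36+\zeta V+O(1/N).$$
This is negative for $V\le0$. For $V>0$ it is at most
$$-\frac{9V^2-75V+252}{7+V}+O(1/N)\le-7+O(1/N).$$
Thus (A3) holds.

Next consider a point of $Z$ with $\|x-x^0\|\le6$ and $\kappa\le5/8$. If $\kappa=5/8$, Lemma 3.1(ii) gives $Y\ge2/11-O(1/N)$. Then (4.4) gives $f\ge10/11-1/4-O(1/N)$, contradicting Lemma 3.1(i). So $\kappa<5/8$. Moreover, Lemma 3.1(iii) gives
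$$F_s\le3V+\tfrac58(45-6V)+O(1/N)+2\varepsilon\sqrt{F_s}.$$
Hence $F_s<34$, and so $\|x-x^0\|<6$. As $C$ is connected,
$$\|x-x^0\|<6,\qquad\kappa<\tfrac58,\qquad F_s(x)<34\qquad\text{on }C.$$
The ball is therefore inactive over $C$, and Lemma 3.2 completes the proof of (i).

*Step 4: the equations along a path.* Follow a solving path until $s=4$ for the first time. On this part $\kappa=O(1)$ and $sy+\Delta w>0$, so $\nu=0$. For $k\le m$ put
$$u_k:=sx_k+\Delta z_k=s\xi_k+\delta\left(1-\frac s{s_k}\right)+O(\varepsilon).\tag{4.5}$$
Row $k$ of (3.2) becomes
$$\gamma_k\xi_k+\alpha=s\,u_k^-+O(\varepsilon).\tag{4.6}$$

The last two rows are the equations (4.1) with $S=s^2$, up to errors $O(\delta)$. These equations are strongly monotone, so $X-\hat X$ and $Y-\hat Y$ are $O(\delta)$. Since $\kappa=-s^2f+O(\varepsilon)$, (4.4) yields
$$s^2\sum_{k\le m}\beta_k\xi_k^2=H(s^2,\kappa)+O(\delta).\tag{4.7}$$
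Also $f\ge-26$, so $s\ge1/8$ whenever $\kappa\ge\kappa_m$.

We shall use the following estimate.

**(E)** *If $s\ge1/8$ and $\kappa\le1/2$, then $\xi_k=O(\delta)$, unless $u_k\ge0$ and $|\kappa-\kappa_k|<\omega/4$.*

Indeed, if $u_k<0$, then (4.5) and (4.6) give $(s^2+\gamma_k)\xi_k=O(\delta)$, and $\gamma_k\ge-O(1/N)$. If $u_k\ge0$ and $|\kappa-\kappa_k|\ge\omega/4$, then (4.6) gives $\xi_k=O(\alpha/\omega)$. Note that at most one index can be exceptional in (E).

*Step 5: proof of (ii).* We verify the hypotheses of Lemma 3.3.

(G1). We first show that $s<s_k$. This is clear if $s\le3$. If $\kappa\ge\ell_{k-1}$, it follows from
$$H(s^2,\kappa_{k-1})\ge H(s^2,\kappa)+\omega/2\ge\omega/2-O(\delta)>0,$$
where we used (4.2) and (4.7). Now $u_k\ge0$ and $-1\le\gamma_k\le0$, so (4.6) forces $\gamma_k<0$ and $\xi_k\ge\alpha/2$. By (4.5), $u_k\ge\alpha/16-O(\varepsilon)>0$.

(G2). Suppose that $s\ge1$ and $\kappa=\ell_k$. By (E) and (4.7), $H(s^2,\ell_k)=O(\delta)$. By (4.2), $H(s^2,\kappa_{k-1})\le-\omega/4$. Since $H$ is Lipschitz, $s\ge s_k+c\omega$. Here $-2\omega\le\gamma_k\le-\omega$. Eliminating $\xi_k$ from (4.5) and (4.6), we obtain the contradiction
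$$0\le s\,u_k^--\frac{\gamma_ku_k}s=\gamma_k\delta\left(\frac1{s_k}-\frac1s\right)+\alpha+O(\varepsilon)\le-c\,\delta\omega^2+2\alpha<0 .$$

(G3). By (4.2), (4.3) and (4.7), $\sum\xi_k^2\ge c$. By (E) there is an index $j$ with $u_j\ge0$, $|\kappa-\kappa_j|<\omega/4$ and $|\xi_j|\ge c$. Then (4.5) gives $\xi_j>0$ and $u_j>0$, and (4.6) gives $\gamma_j<0$.

(G4). If $\kappa\ge\ell_m$, then $H(16,\kappa)\le H(16,\kappa_m)\le-1$. At $s=4$ this contradicts (4.7).

Lemma 3.3(i) now gives (ii).

*Step 6: proof of (iii).* Strict complementarity fails wherever some $u_k$ vanishes. So the first assertion is Lemma 3.3(ii).

For the second, take one of the intervals of Lemma 3.3(iii), with its index $k$. It contains a point where $\kappa$ equals $\kappa':=\kappa_k+\omega/4$. Let $s'$ be the value of $s$ there. By (E) and (4.7), $H(s'^2,\kappa')=O(\delta)$. Hence $s'<1$ by (4.3).

The minimum $s''$ of $s$ on the interval is therefore attained at an interior point. Let $\kappa''$ be the value of $\kappa$ there. Since $s''\le s'<1$ and $H(s'^2,\kappa')<H(1,\kappa')$, concavity gives $H(s''^2,\kappa')\le O(\delta)$. On the other hand, $H(s''^2,\kappa'')\ge-O(\delta)$ by (4.7). So (4.2) yields
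$$\kappa_k<\kappa''\le\kappa'+O(\delta)<\ell_k .$$

We check strict complementarity at this point.

- We know that $sy+\Delta w>0$ and $u_k>0$.
- Suppose that $u_i=0$ for some $i\le m$, $i\ne k$. Then $|\xi_i|\ge\delta/2$ by (4.5), and $|\gamma_i|\ge\omega$. This contradicts (4.6).
- Since $1/8\le s''<1$, the formulas for $\hat X,\hat Y$ give $X>1/4$ and $Y<-1/4$. So the last two components of $sx+\Delta z$ do not vanish.

If the reduced Hessian were non-singular, $t$ would be a local parameter of $\Sigma_{stat}$. An injective path could then have no local minimum of $t$ at this point. Hence the reduced Hessian is singular. □

**Corollary 4.2** (smoothed lower bound). *There is an absolute constant $c_1>0$ with the following property. Add independent centred Gaussian noise of standard deviation at most $c_1n^{-4}$ to every entry of the data of Theorem 4.1, keeping $A$ symmetric. Then (i)–(iii) hold with probability at least $0.99$.*

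**Proof:** There are $O(n^2)$ entries, so the expected squared distance from the original data is $O(c_1^2n^{-6})$. Apply Markov's inequality. □

Theorem 4.1 also allows us to round the data to rational numbers with $O(\log n)$ bits each, keeping $A=I$ and $B$ diagonal. We now show that the base 2 is the correct one for diagonal matrices.

**Theorem 4.3.** *Let $A=I$, let $B$ be diagonal with positive diagonal entries, and fix all data except $x^0$. For almost every $x^0$, a solving path on which the ball is inactive has at most $(10n^2+12n+1)\,2^n$ crossings.*

**Proof:** Fix $s=2$. Distinct crossings pass through distinct critical points of $F_s$, so it suffices to count these.

Equation (3.2) has the form $\Psi(x)=x^0$, where $\Psi$ is polynomial on each cell of a finite hyperplane arrangement. The images of the hyperplanes have measure zero. So, by Sard's theorem, for almost every $x^0$ all critical points lie off the hyperplanes and have a non-singular Hessian.

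Treat $\kappa$ as an independent variable. Row $i$ of (3.2) is $\varphi_i(x_i,\kappa)=0$, where
$$\varphi_i=x_i-x_i^0-\kappa(2B_{ii}x_i+q_i)-s(sx_i+\Delta z_i)^--sB_{ii}\big(s(B_{ii}x_i+q_i)+\Delta w_i\big)^- .$$
As a function of $x_i$, this is concave and piecewise linear. It has at most two breakpoints, and they do not depend on $\kappa$.

The slopes are non-constant affine functions of $\kappa$, and the values at the breakpoints are affine in $\kappa$. For all $i$ together there are at most $5n$ such functions. The zeros of those that are not identically zero give at most $5n$ exceptional values of $\kappa$, and leave at most $5n+1$ open intervals.

On each interval the signs determine which open linear pieces of $\varphi_i$ contain a zero. By concavity there are at most two. Choose one piece for each $i$, which can be done in at most $2^n$ ways. Then $x_i(\kappa)$ is a quotient of affine functions and is bounded as $\kappa\to\infty$. So $\kappa+s(sf(x(\kappa))+\Delta v)$ is a non-zero rational function with at most $2n+1$ zeros.

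At an exceptional value, the zero set of $\varphi_i$ consists either of at most two points or of one piece of slope zero. Half the Hessian of $F_s$ is the diagonal matrix of the slopes plus $s^2\nabla f\nabla f^T$. Since it is non-singular, the second case occurs for at most one $i$. Given the other coordinates, this $x_i$ takes at most two values, because $\kappa=-s(sf+\Delta v)$ is quadratic in it. So each exceptional value contributes at most $2^n$ points.

The total is at most $\big((5n+1)(2n+1)+5n\big)2^n$. □

## 5. AN EXAMPLE FOR ALL STARTING POINTS IN A BOUNDED SET

In Theorem 4.1 the starting point is chosen together with the problem. A small off-diagonal column in $B$ makes this unnecessary.

**Theorem 5.1.** *For every $n\ge3$ there are $\bar B$ and $\bar q$ with*
$$\|\bar B-\operatorname{diag}(1,\dots,1,\tfrac12,1)\|\le\tfrac1{10},\qquad\|\bar q\|\le2,$$
*and with the following property. Let $K\ge1$ and $L\ge Kn^3/c_0$, and let $(B,q,A)$ be within $c_0n^{-3}$ of $(\bar B,\bar q,I)$. Embed the problem with matrix $B$ and vector $Lq$, using any $p\ge36L^2$ and any $x^i,w^i,z^i,v^i$ of norm at most $K$ with $w^0>w^1$ and $z^0>z^1$. Then a solving path exists. Every solving path leads to the unique solution and has at least $2^{n-1}-1$ crossings.*

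**Proof:**

*Step 1: the data.* Put $G(\kappa):=\big((1-\kappa)^{-2}-1\big)/72$. This is the value of $X(\frac16+\frac12X)$ at $X=\kappa/(6(1-\kappa))$. We have $G(\frac12)=\frac1{24}$ and $G'\ge\frac1{36}$ on $[0,1)$.

Let $Y_k$ be the larger root of $Y(1-Y)=G(\kappa_{k-1})$. Then $0.95<Y_k<1$. Define
$$\bar B:=\operatorname{diag}(\beta_1,\dots,\beta_m,\tfrac12,1)+\delta\omega\sum_{k\le m}e_ke_n^T,\qquad\bar q:=(-\delta\omega Y_1,\dots,-\delta\omega Y_m,\ \tfrac16,\ -1)^T .$$

Rescale by $L$ as in Section 3. Then all $x^i,w^i,z^i,v^i$ have norm at most $\varepsilon$, and $1/L\le\varepsilon$ and $p\ge36$. The solution for $(\bar B,\bar q)$ is $e_n$, so $\|x^*-e_n\|=O(\varepsilon)$.

*Step 2: existence.* Consider a point of $Z$ with $\|x-x^0\|\le6$ and $\kappa\le4/5$. If $\kappa=4/5$, Lemma 3.1(ii) with $h=e_{n-1}+\omega e$ gives $X\ge2/3-O(1/N)$. Then $f\ge1/3-1/4-O(1/N)$, contradicting Lemma 3.1(i). By Lemma 3.1(iii),
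$$F_s\le Y+\tfrac45(37-2Y)+O(1/N)+2\varepsilon\sqrt{F_s},$$
so $F_s<34$. As before, $\|x-x^0\|<6$, $\kappa<4/5$ and $F_s<34$ hold on $C$, and Lemma 3.2 applies.

*Step 3: the equations along a path.* Follow a solving path until $s=4$ for the first time. For $k\le m$ put
$$\pi_k:=\delta\omega(Y_k-Y),\qquad u_k:=\beta_kx_k-\pi_k,\qquad R_k:=s^2(x_k^-+\beta_ku_k^-).$$
With $\lambda:=1+|\kappa|$, equation (3.2) gives
$$\gamma_kx_k+\kappa\pi_k=R_k+O(\lambda\varepsilon),\tag{5.1}$$
$$(1-\kappa)X-\tfrac\kappa6=s^2X^-+\tfrac12s^2(\tfrac16+\tfrac12X)^-+O(\lambda\varepsilon),\tag{5.2}$$
$$(1-2\kappa)Y+\kappa=s^2Y^-+s^2(Y-1)^-+O(\lambda\delta).\tag{5.3}$$
Moreover,
$$f=\sum_{k\le m}x_ku_k+X(\tfrac16+\tfrac12X)-Y(1-Y)+O(\varepsilon),\qquad x_ku_k\ge-\pi_k^2/4 .$$

If $\kappa\ge\kappa_m$, then (5.2) gives $X=\kappa/(6(1-\kappa))+O(\varepsilon)$. By Lemma 3.1(i),
$$Y(1-Y)\ge G(\kappa)-O(\delta)\qquad(\kappa\ge\kappa_m).\tag{5.4}$$
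If $s\ge1$, then $f=-\kappa/(sL)^2-\Delta v/(sL)\ge-O(\varepsilon)$. Therefore
$$\sum_{k\le m}x_ku_k\ge Y(1-Y)-X(\tfrac16+\tfrac12X)-O(\varepsilon)\qquad(s\ge1).\tag{5.5}$$

Now let $s\ge1$ and $\kappa\le1/2$, so that $1-\kappa\ge\lambda/3$. Without its error term, (5.2) has its solution in $[-\frac16,\frac16]$, and it is strongly monotone with modulus $1-\kappa$.

In (5.3) the case $Y\ge1$ is impossible, since the left side would be at least $1-\kappa$. For $Y\le1$ the equation is strongly monotone with modulus $2(1-\kappa)$. Without its error term, it is solved by $1-Y=(1-\kappa)/(s^2+1-2\kappa)$. Hence
$$|X|\le\tfrac16+O(\varepsilon),\qquad\tfrac12-O(\delta)\le Y\le1-\frac1{2s^2}+O(\delta).\tag{5.6}$$

In the same range we have an analogue of (E).

**(E′)** *If $s\ge1$ and $\kappa\le1/2$, then $x_k=O(\delta)$, unless $x_k\ge0$, $u_k\ge0$ and $|\kappa-\kappa_k|<\omega/4$.*

Indeed, if $x_k<0$, then (5.1) gives $(s^2+\gamma_k)|x_k|\le O(\lambda\delta\omega)$, and $s^2+\gamma_k\ge\lambda/2$. If $x_k\ge0>u_k$, then $x_k\le|\pi_k|$. In the remaining case $R_k=0$ and $|\gamma_k|\ge c\lambda\omega$, so (5.1) gives the claim.

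*Step 4: the hypotheses of Lemma 3.3.*

(G1). We first show that $Y\le Y_k-c\omega$. If $\kappa\ge\ell_{k-1}$, this follows from (5.4). Otherwise $s\le3$ and $|\kappa-\frac12|\le1/N$. Then $0<Y<1$ by (5.4), and (5.3) gives $Y\le17/18+O(1/N)<0.945$.

So $\pi_k\ge c\,\delta\omega^2=cN^2\varepsilon$. Since $u_k\ge0$, we get $x_k>0$ and $R_k=0$. Multiplying (5.1) by $\beta_k$ yields
$$\gamma_ku_k+(1-\kappa\beta_k)\pi_k=O(\varepsilon).$$
As $1-\kappa\beta_k\ge1/6$, we conclude that $\gamma_ku_k<0$. Thus $u_k>0$ and $\kappa>\kappa_k$.

(G2). Suppose that $s\ge1$ and $\kappa=\ell_k$. By (E′) and (5.5),
$$Y(1-Y)\le G(\ell_k)+O(\delta)\le Y_k(1-Y_k)-c\omega .$$
With (5.6) this gives $Y\ge Y_k+c\omega$, so $\pi_k\le-cN^2\varepsilon$. But $-1\le\gamma_k<0$ implies $\gamma_kx_k\le R_k$. Then (5.1) gives $\pi_k\ge-O(\varepsilon)$, a contradiction.

(G3). By (5.5) and (5.6),
$$\sum_{k\le m}x_ku_k\ge\frac{17}{324}-\frac1{24}-O(\delta)>\frac1{100}.$$
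By (E′) there is an index $j$ with $x_j\ge c$, $u_j>0$ and $|\kappa-\kappa_j|<\omega/4$. By (5.6), $\pi_j\ge c\,\delta\omega$. So (5.1) gives $\gamma_j<0$.

(G4). Suppose that $s=4$ and $\kappa\ge\ell_m$. By (5.4), $0<Y<1$ and $1-Y\ge1/25$. But (5.3) gives
$$16(1-Y)=\kappa(1-Y)+(1-\kappa)Y+O(\delta)\le(1-Y)+\tfrac12+O(1/N).$$
Hence $1-Y\le1/30+O(1/N)$, a contradiction.

Lemma 3.3(i) completes the proof. □

**Remark 5.2.** With $K=\sqrt n$, the theorem covers the starting vectors used in the example of Allende *et al.* (2002), namely $x^0=x^1=w^1=z^1=0$ and $w^0=w^2=z^0=z^2=e$. Condition (A3) is not asserted here. The existence of the path was proved directly.

**Remark 5.3.** The reversals come from treating $f(x)=0$ as an equation, which permits $\kappa>0$. If the third constraint of (1.1) is relaxed to "$\le$", the last term of $F_s$ becomes the square of a positive part. Then $F_s$ is strictly convex for positive semidefinite $B$, and no reversal occurs while the ball is inactive.

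Our bounds concern pathfollowing in the embedding (1.1). They make no claim about procedures with jumps, or about the standard embedding of Allende *et al.* (2004).
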